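# Sequential Subspace Optimization with Expanding Search Spaces Has a Logarithmic Worst-Case Rate for Noisy Data in $L_s$, $s\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the sequential subspace optimization method of Schöpfer, Schuster and Louis solves a linear equation between Banach spaces $X$ and $Y$ from data with noise level $\delta$, when all gradients are kept in the search space. Let $X$ be infinite-dimensional and smooth, with a dual that is smooth of power type. Let $Y$ be an infinite-dimensional $L_s$-space with $1\le s\le\infty$, $s\ne2$. We prove that under the standard source condition the worst-case error of the best iterate is at least $c|\log\delta|^{-1/2}$. Hence no stopping rule gives a Hölder rate. The same holds for certain data spaces arbitrarily close to a Hilbert space. For $X=\ell_2$ and $Y=\ell_s$, $1<s<\infty$, $s\neq2$, we also obtain logarithmic lower bounds for one fixed compact operator and solution along a sequence of noise levels, and under iterated source conditions of every order. Conversely, an explicit stopping rule makes the method regularizing for every $Y$, and it attains the order $|\log\delta|^{-1/2}$ if $X^*$ is 2-smooth.

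**Key words.** sequential subspace optimization, Bregman projection, source condition, lower bound, Birkhoff–James orthogonality.

**AMS classification.** 46B20, 47A52, 65J20.

## 1. Introduction

An iterative solver for an ill-posed equation has to be stopped early, so its accuracy is limited by that of its best iterate. Let $A:X\to Y$ be a continuous linear operator between Banach spaces. Suppose that the minimum-norm solution $x^\dagger$ of $Ax=y$ is to be recovered from data with $\|y^\delta-y\|\le\delta$. The usual benchmark is the source condition

$$J_p(x^\dagger)=A^*w^\dagger,\qquad \|w^\dagger\|\le1, \tag{1.1}$$

where $J_p$ is a duality mapping. Under (1.1) variational regularization achieves a Bregman distance of order $\delta$, see BURGER, OSHER [1]. If $X$ is a Hilbert space this means an error of order $\delta^{1/2}$, whatever the data space is.

SCHÖPFER, SCHUSTER and LOUIS [12] accelerated the Landweber method by optimizing over the search spaces

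$$U_n^*=\operatorname{span}\{A^*J_r(Ax_0-y),\dots,A^*J_r(Ax_n-y)\}.$$

They proved strong convergence for exact data and arbitrary $Y$. They left open whether the method is regularizing and which rates it has under source conditions.

We answer both questions for these search spaces. With a suitable stopping rule the method is regularizing. Its rate, however, depends drastically on the norm of the data space. Let $\mathcal E(\delta)$ be the worst-case error of the best iterate under (1.1) and $\|A\|\le1$. For $X=\ell_2$ and $Y=L_s[0,1]$ we have

$$\mathcal E(\delta)=O(\delta^{1/2})\quad\text{if } s=2,\qquad\qquad \mathcal E(\delta)\asymp|\log\delta|^{-1/2}\quad\text{if } s\ne2 .$$

The reason is that the residuals are orthogonal only in the one-sided sense of Birkhoff and James. In $L_s$ such a sequence can be exponentially close to linear dependence, and then the noise is amplified exponentially.

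The closest earlier result is due to HANKE [6]. If both spaces are Hilbert spaces, the iteration is the minimal error conjugate gradient method, for which he found an order-optimal stopping rule. This gives the case $s=2$ above. In Banach spaces SCHÖPFER, SCHUSTER [11] obtained a regularizing method by changing the iteration, replacing hyperplanes by stripes; see WALD, SCHUSTER [14] for nonlinear problems. HEBER, SCHÖPFER, SCHUSTER [7] orthogonalized the search directions. For expanding search spaces this leaves the iterates unchanged, so our bounds cover that variant. We know of no earlier lower bound that excludes Hölder rates for the method.

Some ingredients have predecessors. Exponential growth of Lebesgue constants is known for greedy interpolation in the supremum norm, see MADAY ET AL. [8]. The "extra zeros" of optimal polynomial approximants in $\ell_s$, studied by CHENG, ROSS, SECO [2], suggested to us that a similar instability occurs for every $s\neq 2$. Our construction starts from a two-valued function of the kind OPIAL [10] used in connection with the failure of weak continuity of duality mappings in $L_s$.

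Section 2 describes the method, and section 3 constructs the ill-conditioned sequences. Section 4 contains the main lower bound (proposition 4.4) and its versions for a fixed problem and for smoother solutions (propositions 4.5 and 4.6). Upper bounds follow in section 5.

## 2. The Subspace Method with Noisy Data

All spaces are real. As in [12], $X$ is smooth with $q$-smooth dual, where $1<q\le2$ and $\frac1p+\frac1q=1$. We write $J_p$ for the derivative of $\frac1p\|\cdot\|^p$ and $J_q^*$ for its inverse. The Bregman distance is

$$\Delta_p(x,z)=\tfrac1q\|x\|^p-\langle J_p(x)\,|\,z\rangle+\tfrac1p\|z\|^p .$$

By XU, ROACH [15], $q$-smoothness gives a constant $C_0$ with

$$\tfrac1q\|x^*+u^*\|^q\le\tfrac1q\|x^*\|^q+\langle u^*\,|\,J_q^*(x^*)\rangle+\tfrac{C_0}q\|u^*\|^q\qquad(x^*,u^*\in X^*). \tag{2.1}$$

Together with Young's inequality this yields $0\le\Delta_p(x,z)+\langle u^*|x-z\rangle+\frac{C_0}q\|u^*\|^q$. Minimizing over $u^*$ we get

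$$\Delta_p(x,z)\ge\kappa\|x-z\|^p,\qquad \kappa:=1/(pC_0^{p-1}). \tag{2.2}$$

A *norming functional* of $r\in Y\setminus\{0\}$ is a $\varphi\in Y^*$ with $\|\varphi\|=1$ and $\langle\varphi|r\rangle=\|r\|$. Hilbert space norms are denoted by $|\cdot|$.

**Method 1.** Set $x_0:=0$ and repeat the following for $n=0,1,\dots$

(S1) Put $r_n:=y^\delta-Ax_n$ and $R_n:=\|r_n\|$. Stop if $R_n=0$.

(S2) Choose a norming functional $\varphi_n$ of $r_n$ and put
$$H_n:=\{x\in X\mid\langle\varphi_k\,|\,y^\delta-Ax\rangle=0,\ k=0,\dots,n\}.$$
Stop if $H_n=\emptyset$.

(S3) Let $x_{n+1}$ be the element of minimal norm in $H_n$.

By [12, propositions 3.6 (a) and 3.12] we have $J_p(x_n)=A^*w_n$, where $w_n$ minimizes

$$h(w):=\tfrac1q\|A^*w\|^q-\langle w\,|\,y^\delta\rangle$$

over $\operatorname{span}\{\varphi_0,\dots,\varphi_{n-1}\}$. So this is method 1 of [12] with initial value $0$ and the search spaces $U_n^*$, applied to $y^\delta$. The sets $H_n$ decrease, and they are nonempty if $y^\delta\in\mathcal R(A)$. Moreover

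$$\langle\varphi_k\,|\,r_n\rangle=0\quad\text{for }k<n. \tag{2.3}$$

If $y^\delta=A\tilde x$, the directions $A^*\varphi_k$ are linearly independent. Indeed, the matrix $\langle A^*\varphi_k|\tilde x-x_j\rangle=\langle\varphi_k|r_j\rangle$ is triangular with positive diagonal.

**Definition 2.1.** We put

$$\mathcal E(\delta):=\sup\,\inf_n\|x_n-x^\dagger\|.$$

The infimum runs over all iterates produced. The supremum runs over all $A$ with $\|A\|\le1$, all $x^\dagger$ with (1.1), all $y^\delta$ with $\|y^\delta-Ax^\dagger\|\le\delta$, and all choices in (S2).

A lower bound for $\mathcal E$ applies to every stopping rule, even one that knows $x^\dagger$. Our examples will work for every choice in (S2).

## 3. Ill-Conditioned Orthogonal Sequences

**Definition 3.1.** A pair $(E,s)$ is *admissible* if either

(i) $E=\mathbb R$ and $1\le s<\infty$, $s\ne2$, or

(ii) $E$ is a two-dimensional non-Euclidean normed space and $s=2$.

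The space $Y$ has *property* (N) if, for some admissible pair, it contains isometric copies of $\ell_s^m(E)$ for all $m$.

**Example 3.2.**

(a) Every infinite-dimensional $L_s$-space with $1\le s\le\infty$, $s\neq2$, has property (N), and so do $c_0$ and $C[0,1]$. For the supremum norms note that $\ell_1^m$ embeds isometrically in $\ell_\infty^{2^m}$.

(b) If the norm of $F$ violates the parallelogram law, then $\ell_2(F)$ has property (N). In particular, for every $\varepsilon>0$ some space with property (N) is $(1+\varepsilon)$-isomorphic to $\ell_2$.

We write $\mathbb E$ for expectation, and put $f(x):=\frac1s\|x\|^s$ for $x\in E$.

**Lemma 3.3.** *For every admissible pair there is a random linear operator $Z$ on $E$, taking finitely many values, with the following properties. We have $\mathbb EZ=I$. For each $x\ne0$ the function $f$ is differentiable at all values of $Zx$, and $\mathbb Ef'(Zx)=0$.*

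*Proof.* In case (i) let $Z=2t$ with probability $\pi:=1/(1+2^{s-1})$ and $Z=-t$ otherwise, where $t\neq0$. Then $\mathbb Ef'(Zx)=0$ and $\mathbb EZ=t\pi(2-2^{s-1})$. Since $s\neq2$, we can choose $t$ with $\mathbb EZ=1$.

In case (ii) let $S$ be the set where $f$ is differentiable. It has full Lebesgue measure. For $x\in S$ and $t\in\mathbb R$ we have $tx\in S$ and $f'(tx)=tf'(x)$. We claim that the pairs $(x,f'(x))$, $x\in S$, span $E\times E^*$.

Otherwise there is $(\psi,u)\in E^*\times E$, not zero, with $\langle f'(x)|u\rangle=\langle\psi|x\rangle$ on $S$. As $S$ is dense, $u\ne0$. Integration along almost every line parallel to $u$, followed by continuity, gives

$$f(x+tu)=f(x)+t\langle\psi|x\rangle+\tfrac12t^2\langle\psi|u\rangle\qquad\text{for all }x,t.$$

Fix $u'$ independent of $u$ and insert $x=au'$. Then $f$ is a quadratic form in $(a,t)$, so $E$ is Euclidean. This contradiction proves the claim.

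Choose a basis $(y_i,f'(y_i))$, $i=1,\dots,4$, of $E\times E^*$. Write $(x,0)=\sum_ic_i(x)(y_i,f'(y_i))$ with linear functionals $c_i$. Let $Z$ be each of the operators $x\mapsto4c_i(x)y_i$ with probability $\frac14$. ∎

**Proposition 3.4.** *Let $Y$ have property (N). There are $K\ge1$ and $\lambda>1$, depending only on $(E,s)$, such that for every $n\geq1$ there are unit vectors $e\in Y$, $e^*\in Y^*$ and nonzero $v_0,\dots,v_{n-1}\in Y$ with the following properties, where $u_m:=v_m-e$.*

*(a) All norming functionals of $v_m$ agree on $\operatorname{span}\{e,v_0,\dots,v_{n-1}\}$, and they vanish on $e,v_0,\dots,v_{m-1}$.*

*(b) $\langle e^*|e\rangle=\langle e^*|v_m\rangle=1$ for all $m$.*

*(c) $\|\sum_mc_mu_m\|\le K(\sum_mc_m^2)^{1/2}$ for all real $c_m$.*

*(d) $\|\sum_m\lambda^{-m}u_m\|\le K\lambda^{-n}$.*

*(e) If $c_0=0$, then $\max_m|c_m|\le K\|\sum_mc_mu_m\|$.*

*Proof.* Let $\sigma:=\max\{s,2\}$ and fix a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E$. Since $\mathbb EZ=I$, we have

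$$\mathbb E|x-\gamma Zx|^\sigma=(1-\sigma\gamma+O(\gamma^2))|x|^\sigma$$

uniformly in $x$ as $\gamma\to0$. Choose first $\gamma>0$ small and then $\lambda>1$ close to $1$, so that for some $\theta<1$

$$\mathbb E|(\lambda-\gamma Z)x|^\sigma\le\theta^\sigma|x|^\sigma,\qquad \beta:=\lambda-\gamma\in(0,1). \tag{3.1}$$

In case (i) we also arrange $\lambda-\gamma Z>0$.

Let $Z_0,\dots,Z_{n-1}$ be independent copies of $Z$ on a finite probability space $\Omega$ without null points. The space $L_s(\Omega;E)$ is isometric to $\ell_s^{\#\Omega}(E)$, and we regard it as a subspace of $Y$. Its norm is dominated by $\|V\|_\sigma:=(\mathbb E|V|^\sigma)^{1/\sigma}$.

Let $e$ be a unit vector of $E$, viewed as a constant function, with $e=1$ in case (i). Define

$$W_0:=e,\qquad v_m:=Z_mW_m,\qquad W_{m+1}:=(\lambda-\gamma Z_m)W_m+(1-\beta)e .$$

Then $W_m$ depends only on $Z_0,\dots,Z_{m-1}$, and induction gives $\mathbb EW_m=\mathbb Ev_m=e$. In particular $v_m\ne0$. By independence and (3.1),

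$$\|W_{m+1}\|_\sigma\le\theta\|W_m\|_\sigma+|e|,$$

so $\|W_m\|_\sigma$ is bounded independently of $m$ and $n$.

(a) In case (i) we have $W_m>0$, and in case (ii) we have $f'(0)=0$. So by lemma 3.3 the function $V\mapsto\mathbb Ef(V)=\frac1s\|V\|^s$ on $L_s(\Omega;E)$ is differentiable at $v_m$. Every norming functional of $v_m$ therefore restricts on this subspace to

$$V\mapsto\|v_m\|^{1-s}\,\mathbb E\langle f'(Z_mW_m)\,|\,V\rangle .$$

If $V$ depends only on $Z_0,\dots,Z_{m-1}$, averaging over $Z_m$ gives zero.

(b) Compose $V\mapsto\mathbb EV$ with a norming functional of $e$ in $E^*$, and extend to $Y$ by the Hahn–Banach theorem.

(d) Put $T_m:=W_m-e$ and $D_m:=(Z_m-I)W_m$. Then $T_0=0$, $u_m=D_m+T_m$ and

$$T_{m+1}=\lambda T_m-\gamma u_m=\beta T_m-\gamma D_m. \tag{3.2}$$

The first equality gives $T_n=-\gamma\lambda^{n-1}\sum_m\lambda^{-m}u_m$. Since $\|T_n\|$ is bounded, (d) follows.

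(c) The second equality in (3.2) gives

$$\sum_mc_mu_m=\sum_jd_jD_j,\qquad d_j:=c_j-\gamma\sum_{m>j}\beta^{m-1-j}c_m .$$

Young's convolution inequality yields $|d|\le(1+\frac\gamma{1-\beta})|c|$. The $D_j$ are martingale differences with bounded norms $\|D_j\|_\sigma$.

The norm $\|\cdot\|_\sigma$ is a Hilbert norm or a scalar $L_\sigma$-norm with $\sigma\geq2$. So it satisfies the analogue of (2.1) with exponent $2$ and a constant $C_\sigma$ independent of $\Omega$. Apply this inequality successively to the partial sums of $\sum_j d_jD_j$. The linear terms vanish, because the duality mapping of $\sum_{i<j}d_iD_i$ depends only on $Z_0,\dots,Z_{j-1}$. Hence

$$\Big\|\sum_jd_jD_j\Big\|_\sigma^2\le C_\sigma\sum_jd_j^2\|D_j\|_\sigma^2,$$

which proves (c).

(e) Conditional expectations are contractions on $L_s(\Omega;E)$. Therefore

$$|d_j|\,\|D_j\|\le2\Big\|\sum_mc_mu_m\Big\|,\qquad \|D_j\|\ge\|\mathbb E(D_j\mid Z_j)\|=\|Ze-e\|.$$

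The last number is positive, since $Ze\equiv e$ would give $f'(e)=0$. For $j\le n-2$ we have $d_j-\beta d_{j+1}=c_j-\lambda c_{j+1}$. If $c_0=0$, this implies $(\lambda-1)\max|c_j|\le2\max|d_j|$, and (e) follows. ∎

By (a), each member of the sequence $v_{n-1},\dots,v_0,e$ is Birkhoff–James orthogonal to the span of its successors. By (d), the last member is nevertheless exponentially close to a convex combination of the others.

## 4. Lower Bounds

We first describe a way of missing the solution that is stable under perturbations.

**Definition 4.1.** Let $A$ be a finite-rank operator from a Hilbert space into $Y$. A triple $(A,\tilde x,z)$ is an *$\varepsilon$-trap* if method 1 with data $A\tilde x$ has the following properties for some $d\ge1$.

(i) For $k<d$ we have $r_k\ne0$, and $A^*\varphi_k$ does not depend on the choice of $\varphi_k$.

(ii) The points $x_0,\dots,x_{d-1}$ and the set $H_{d-1}$ have distance greater than $\varepsilon$ from $z$.

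All later iterates lie in $H_{d-1}$, so no iterate comes within $\varepsilon$ of $z$.

**Lemma 4.2.** *For every $\varepsilon$-trap $(A,\tilde x,z)$ there is $\nu>0$ with the following property. Let $\|A'-A\|\le\nu$ and $|z'-z|\le\nu$, and let $|\cdot|'$ be a norm with $|\cdot|\le|\cdot|'\le(1+\nu)|\cdot|$. Run method 1 for $A'$ with data $A'\tilde x$, using $|\cdot|'$ in (S3). Then all iterates satisfy $|x_k'-z'|>\varepsilon$.*

*Proof.* Take any sequence of such perturbations $A_j$, $z_j$, $|\cdot|_j$ with $\nu_j\to0$, and any corresponding runs, marked by a superscript $j$. It suffices to prove the conclusion for large $j$.

Let $k<d$. Suppose that $x_k^j\to x_k$, and that $A_j^*\varphi_i^j\to A^*\varphi_i$ for $i<k$. Then $r_k^j\to r_k\ne0$, so every weak\* cluster point of $(\varphi_k^j)_j$ is a norming functional of $r_k$. As $A$ has finite rank, $A^*$ is weak\*-to-norm continuous. Thus (i) gives $A_j^*\varphi_k^j\to A^*\varphi_k$.

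The limiting directions are linearly independent. Hence the orthogonal projections $P_k^j$ onto the spans of the first $k+1$ directions converge in norm to the unperturbed projection $P_k$. We have $H_k^j=\tilde x+\mathcal N(P_k^j)$ and $|x_{k+1}^j|_j\le|P_k^j\tilde x|_j$. Therefore

$$|x_{k+1}^j-P_k^j\tilde x|^2=|x_{k+1}^j|^2-|P_k^j\tilde x|^2\to0,$$

and $x_{k+1}^j\to P_k\tilde x=x_{k+1}$.

By induction this holds for all $k<d$. Finally,

$$\operatorname{dist}(z_j,H^j_{d-1})=|P^j_{d-1}(\tilde x-z_j)|\to\operatorname{dist}(z,H_{d-1}).$$

So the strict inequalities in (ii) persist for large $j$. ∎

The next proposition realizes the sequence of section 3 as the residuals of the method.

**Proposition 4.3.** *Let $Y$ have property (N), and let $n\ge2$. There are an operator $B:\ell_2^{n+1}\to Y$ with $\|B\|\le1$ and a vector $\tilde b$ with $|\tilde b|\le1$ such that, for $b:=B^*e^*$,*

$$\|B\tilde b-Bb\|<\lambda^{-n}$$

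*and $(B,\tilde b,b)$ is an $\varepsilon_n$-trap with $\varepsilon_n:=1/(25K\sqrt n)$.*

*Proof.* Put $z_k:=v_{n-1-k}$ for $0\le k<n$, $z_n:=e$ and $z_{n+1}:=0$. The weights $\pi_k:=\lambda^{k+1-n}/\sum_{m<n}\lambda^{-m}$, $k<n$, sum to one. By proposition 3.4 (d),

$$\Big\|\sum_{k<n}\pi_kz_k-e\Big\|\le K\lambda^{-n}. \tag{4.1}$$

Define

$$\alpha_k:=3n-k\quad(k<n),\qquad\alpha_n:=n,\qquad\alpha_{n+1}:=0,$$

$$t_{-1}:=0,\qquad t_k:=t_{k-1}+\frac{n\pi_k}{\alpha_k}\quad(k<n),\qquad t_n:=t_{n-1}-1 .$$

For $k<n$ we have $2n<\alpha_k\le3n$. Hence $0<t_k\le\frac12$ for these $k$, $t_{n-1}\ge\frac13$, and $-\frac23\le t_n\le-\frac12$. The numbers

$$a_k:=\Big(\frac{\alpha_k-\alpha_{k+1}}{1-t_k}\Big)^{1/2},\qquad k=0,\dots,n,$$

therefore satisfy $a_k\ge1$, $a_{n-1}\ge\sqrt n$ and $\sum_ka_k^2\le6n$.

Let $g_0,\dots,g_n$ be the unit vectors of $\ell_2^{n+1}$, let $\mu:=1/(8Kn)$, and set

$$Bg_k:=\frac\mu{a_k}(\alpha_kz_k-\alpha_{k+1}z_{k+1}),\qquad\tilde b:=\mu\sum_ka_kg_k .$$

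Then $|\tilde b|\le1$. Proposition 3.4 (b) gives

$$b=\mu\sum_k(1-t_k)a_kg_k,\qquad|b|^2=\mu^2\sum_k(1-t_k)(\alpha_k-\alpha_{k+1})\le5n\mu^2 .$$

*The norm of $B$.* Write $x=\sum_k\xi_ka_kg_k$ and $\xi_{-1}:=0$. Summation by parts yields

$$Bx=\mu\sum_{k\le n}(\xi_k-\xi_{k-1})\alpha_kz_k=\langle b|x\rangle e+\mu\sum_{k<n}(\xi_k-\xi_{k-1})\alpha_ku_{n-1-k}. \tag{4.2}$$

Since $|\xi|\le|x|$, proposition 3.4 (c) gives $\|B\|\le\mu(\sqrt{5n}+6Kn)\le1$.

*The noise.* For $x=\tilde b-b$ we have $\xi_k=\mu t_k$. By (4.2) and (4.1),

$$\|B(\tilde b-b)\|=\mu^2n\Big\|\sum_{k<n}\pi_kz_k-e\Big\|<\lambda^{-n}.$$

*The iterates.* We show by induction that the data $B\tilde b$ produce

$$x_k=\mu\sum_{j<k}a_jg_j,\qquad k=0,\dots,n+1.$$

If this holds for some $k\le n$, then $r_k=\mu^2\alpha_kz_k\ne0$. By proposition 3.4 (a), $\varphi_k$ vanishes on $z_j$ for $j>k$; for $k=n$ this is trivial. Thus $\langle\varphi_k|Bg_j\rangle=0$ for $j>k$, whereas $\langle\varphi_k|Bg_k\rangle>0$. The first $k+1$ directions consequently span the same space as $g_0,\dots,g_k$. Hence

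$$H_k=\{x\mid\langle g_j|x\rangle=\mu a_j\text{ for }j\le k\},$$

and the formula for $x_{k+1}$ follows.

Condition (i) of definition 4.1 holds with $d=n$ by proposition 3.4 (a). For (ii) consider the coordinate with index $n-1$. For $k<n$ this coordinate of $x_k-b$ is $-\mu(1-t_{n-1})a_{n-1}$. For $x\in H_{n-1}$ this coordinate of $x-b$ is $\mu t_{n-1}a_{n-1}$. Both have modulus at least $\mu\sqrt n/3>\varepsilon_n$. ∎

We can now prove the main result.

**Proposition 4.4.** *Let $X$ be as in section 2 and infinite-dimensional, and let $Y$ have property (N). There are $c,\delta_0>0$, depending only on $(E,s)$, such that*

$$\mathcal E(\delta)\ge c\,|\log\delta|^{-1/2}\qquad\text{for all }0<\delta\le\delta_0 .$$

*The bound is realized by operators of finite rank and data $y^\delta\in\mathcal R(A)$, for every choice of norming functionals.*

*Proof.* Let $\delta_0:=\lambda^{-2}$ and $n:=\lceil|\log\delta|/\log\lambda\rceil$. Take $B,\tilde b,b$ from proposition 4.3.

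By the theorem of DVORETZKY [4], for every $\nu>0$ there is a linear map $T:\ell_2^{n+1}\to X^*$ with $|z|/(1+\nu)\le\|Tz\|\le|z|$. As $X$ is reflexive, $Q:=T^*$ maps $X$ onto $\ell_2^{n+1}$. The quotient norm $|z|':=\min\{\|x\|\mid Qx=z\}$ satisfies $|z|\le|z|'\le(1+\nu)|z|$. Put

$$A:=BQ,\qquad w^\dagger:=|b|^{p-2}e^*,\qquad x^\dagger:=J_q^*(A^*w^\dagger),\qquad y^\delta:=B\tilde b .$$

Then $\|A\|\le1$ and $y^\delta\in\mathcal R(A)$. Also $\|w^\dagger\|\le1$, because $p\ge2$ and $|b|\le1$.

With $b':=|b|^{p-2}b$ we have $A^*w^\dagger=Tb'$. Hence

$$|Qx^\dagger|\le\|Tb'\|^{q-1}\le|b|,\qquad\langle b'|Qx^\dagger\rangle=\|Tb'\|^q\to|b'||b|\quad(\nu\to0).$$

It follows that $Qx^\dagger\to b$. For small $\nu$ we thus have $\|y^\delta-Ax^\dagger\|<\lambda^{-n}\le\delta$.

If $(x_k)$ is any run for $A$, then $(Qx_k)$ is a run for $B$ with the norm $|\cdot|'$. For small $\nu$, lemma 4.2 gives

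$$\|x_k-x^\dagger\|\ge|Qx_k-Qx^\dagger|>\varepsilon_n\qquad\text{for all }k.$$

Since $n\le2|\log\delta|/\log\lambda$, the assertion follows. ∎

Here the operator depends on $\delta$. At an arbitrarily small loss, one fixed problem suffices.

**Proposition 4.5.** *Let $(E,s)$ be admissible with $s>1$ and $E$ smooth. Let $X=\ell_2$ and $Y=\ell_s(E)$, and let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\to0$. Then there are a compact operator $A$, a solution $x^\dagger\in\mathcal R(A^*)$, noise levels $\delta_j\to0$ and data $y_j\in\mathcal R(A)$ with $\|y_j-Ax^\dagger\|\le\delta_j$, such that all iterates for the data $y_j$ satisfy*

$$|x_k-x^\dagger|>\omega(\delta_j)\,|\log\delta_j|^{-1/2}.$$

*Proof.* Call a pair $(A,w)$ *finite* if $A^*w\ne0$ and if $A$ and $w$ involve only finitely many coordinates of $X$ and $Y$. We show that arbitrarily close to a finite pair there is another finite pair $(A',w')$ with the following property. For some $\tilde x$ and some arbitrarily small $\delta$,

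$$\|A'(\tilde x-A'^*w')\|<\delta\quad\text{and}\quad(A',\tilde x,A'^*w')\text{ is an }\omega(\delta)|\log\delta|^{-1/2}\text{-trap}. \tag{4.3}$$

Let $z:=A^*w$ and run the method for $A$ with data $y:=Az\neq0$. The directions are linearly independent and $A$ has finite rank, so $r_d=0$ for some $d\ge1$. Since $x_d\in\mathcal R(A^*)$, we have $x_d=z$.

The iterates are the orthogonal projections of $z$ onto the increasing search spaces. Hence $l:=(x_d-x_{d-1})/|x_d-x_{d-1}|^2$ satisfies

$$\langle l|x_k\rangle=0\quad(k<d),\qquad\langle l|x\rangle=1\quad(x\in H_{d-1}).$$

Moreover $l=A^*\zeta$ for some $\zeta\in\operatorname{span}\{\varphi_0,\dots,\varphi_{d-1}\}$.

Place the objects $B,e^*,\tilde b,b$ of proposition 4.3 on finitely many unused coordinates of $X$ and $Y$. For $0<\tau<1$ define

$$A':=A+\tau B-\tau^3\langle l|\cdot\rangle B\tilde b,\qquad w':=w+\tau e^*+\tau^4\langle e^*|B\tilde b\rangle\zeta,\qquad\tilde x:=z+\tau^2\tilde b .$$

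As $\tau\to0$ we have $(A',w')\to(A,w)$, uniformly in $n$. Direct computation gives

$$A'\tilde x=y,\qquad A'^*w'=z+\tau^2b,\qquad A'(\tilde x-A'^*w')=\tau^3B(\tilde b-b).$$

In $Y$ the norming functional of a vector is unique and has the same support as the vector. Since $A'x_k=Ax_k$ for $k<d$, the run for $A'$ with data $y$ first reproduces $H_0,\dots,H_{d-1}$ and $x_0,\dots,x_d$. The set $H_{d-1}$ constrains only the old coordinates, and on it

$$y-A'x=(y-Ax)+\tau B(\tau^2\tilde b-x).$$

Let $x_k^B$ and $H_k^B$ belong to the run in proposition 4.3. By induction, $x_{d+k}=z+\tau^2x_k^B$, and $H_{d+k}$ consists of the points of $H_{d-1}$ whose component in the new coordinates lies in $\tau^2H_k^B$. So $(A',\tilde x,A'^*w')$ is a $\tau^2\varepsilon_n$-trap.

Fix a small $\tau$ and put $\delta:=\tau^3\lambda^{-n}$. Then $|\log\delta|\ge n\log\lambda$ and $\omega(\delta)\to0$ as $n\to\infty$. Thus (4.3) holds for all large $n$.

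Now start from any finite pair and repeat this step. We obtain pairs $(A_j,w_j)$ satisfying (4.3) with vectors $\tilde x_j$ and levels $\delta_j\to0$. Choose the successive changes summable, and so small that for every $j$ the limit $(A,w)$ retains the strict inequality in (4.3) and lies within the range of lemma 4.2 for the $j$-th trap. Then $A$ is compact, and $x^\dagger:=A^*w$ and $y_j:=A\tilde x_j$ have the required properties. ∎

Next we consider smoother solutions. For a Hilbert space $X$ put $N_A(x):=A^*J_2(Ax)$, where $J_2$ is the normalized duality mapping of $Y$. The condition $x^\dagger=N_A(v)$ is of the type used for enhanced rates of Tikhonov regularization, see NEUBAUER ET AL. [9]. If $Y$ is a Hilbert space too, the iterated condition $x^\dagger=N_A^m(v)$ is the classical $x^\dagger=(A^*A)^mv$.

**Proposition 4.6.** *Let $X=\ell_2$ and $Y=\ell_s$ with $1<s<\infty$, $s\ne2$, and let $m\ge1$ be an integer. There is $c>0$ such that for every sufficiently small $\delta$ there are $A$, $v$ and $y^\delta$ with $\|A\|\le1$, $|v|\le1$ and the following property. For $x^\dagger:=N_A^m(v)$ we have $\|y^\delta-Ax^\dagger\|\le\delta$ and*

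$$\inf_k|x_k-x^\dagger|\ge c\,|\log\delta|^{-4m-1/2}.$$

*Proof.* We use $A=B$ from proposition 4.3, extended by zero, and work in $\ell_2^{n+1}$ with $n$ large. Constants may depend on $s$ and $m$. Let $\eta:=\tilde b-b$, let $P$ be the orthogonal projection onto $\eta^\perp$, and put $B_0:=BP$. Since $|\eta|\ge\varepsilon_n$,

$$\|B-B_0\|=\|B\eta\|/|\eta|\le C\sqrt n\,\lambda^{-n}. \tag{4.4}$$

In the notation of (4.2) let $G$ be the hyperplane $\xi_{n-1}=\xi_{n-2}$. It does not contain $\eta$. For $x\in G$ the coefficient of $u_0$ in (4.2) vanishes, and $|\langle b|x\rangle|\le\|Bx\|$. Proposition 3.4 (e) therefore gives

$$\mu\alpha_k|\xi_k-\xi_{k-1}|\le2K\|Bx\|\qquad(k<n).$$

Summing, we get $\mu|\xi_k|\le K\|Bx\|$ for $k<n$. From $\langle b|x\rangle=\mu\sum_k\xi_k(\alpha_k-\alpha_{k+1})$ we then obtain $\mu|\xi_n|\le3K\|Bx\|$. Hence $|x|\le Cn^{3/2}\|Bx\|$ on $G$.

Every $x\in\eta^\perp$ equals $Px'$ for some $x'\in G$, and then $|x'|\ge|x|$ and $B_0x=B_0x'$. With (4.4) we conclude that, for large $n$,

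$$\|B_0x\|\ge n^{-2}|x|\qquad(x\in\eta^\perp).$$

On $\eta^\perp$ the map $N_{B_0}$ is the gradient of $\frac12\|B_0x\|^2$. This function grows quadratically, so $N_{B_0}$ maps $\eta^\perp$ onto itself. Moreover $|N_{B_0}(x)|\ge n^{-4}|x|$ there, because $\langle N_{B_0}(x)|x\rangle=\|B_0x\|^2$. Thus there is $v$ with $|v|\le1$ and $N_{B_0}^m(v)=n^{-4m}Pb$.

Both $N_B$ and $N_{B_0}$ preserve the unit ball, and $J_2$ is Hölder continuous on the unit ball of $\ell_s$. Also $b-Pb=(B-B_0)^*e^*$. So (4.4) yields a $\lambda_1\in(1,\lambda)$ such that $x^\dagger:=N_B^m(v)$ satisfies

$$|x^\dagger-n^{-4m}b|\le C\lambda_1^{-n}.$$

Take $y^\delta:=n^{-4m}B\tilde b$. The noise is at most $(C+1)\lambda_1^{-n}$. The iterates are those of proposition 4.3 multiplied by $n^{-4m}$, so their distance from $x^\dagger$ is at least $n^{-4m}\varepsilon_n-C\lambda_1^{-n}$. It remains to take the least $n$ with $(C+1)\lambda_1^{-n}\le\delta$. ∎

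## 5. Stopping Rules and Upper Bounds

In this section $\|A\|\le1$, $y\in\mathcal R(A)$ and $\|y^\delta-y\|\le\delta$. We denote the minimum-norm solution of $Ax=y$ by $x^\dagger$. For $w\in Y^*$ put

$$D(w):=\Delta_p\big(J_q^*(A^*w),x^\dagger\big),\qquad G_n:=h(w_n)-h(w).$$

The definitions of $h$ and $\Delta_p$ give

$$\Delta_p(x_n,x^\dagger)=D(w)+G_n+\langle w_n-w\,|\,y^\delta-y\rangle. \tag{5.1}$$

The derivative of the convex function $h$ at $w_n$ is $-r_n$, and $\langle w_n|r_n\rangle=0$ by (2.3). This proves the first of the inequalities

$$G_n\le\langle w\,|\,r_n\rangle,\qquad G_{n+1}\le G_n-\kappa R_n^p . \tag{5.2}$$

The second is the descent estimate of [12]. It follows by applying (2.1) to $h(w_n+t\varphi_n)$ and minimizing over $t\geq0$.

**Proposition 5.1.** *Let $Y$ be any Banach space and $0<\delta\le1/144$. Then method 1 reaches a first index $n_*$ with*

$$R_{n_*}\le3^{n_*}\sqrt\delta ,$$

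*and the following holds.*

*(a) $x_{n_*}\to x^\dagger$ as $\delta\to0$.*

*(b) Under (1.1) we have $\Delta_p(x_{n_*},x^\dagger)\le C|\log\delta|^{1-q}$, where $C$ depends only on $q$ and $C_0$.*

*Proof.* Suppose that $R_j>3^j\sqrt\delta$ for all $j\le n$. Let $u=\sum_{k\le n}c_k\varphi_k$ and $S_j:=\sum_{k\ge j}|c_k|$. By (2.3),

$$|c_j|\le\frac{|\langle u|r_j\rangle|}{R_j}+S_{j+1},\qquad\text{so}\qquad S_j\le\frac{|\langle u|r_j\rangle|}{R_j}+2S_{j+1}.$$

Since $\|u\|\le S_0$, it follows that

$$\delta\|u\|\le\delta\sum_{j\le n}2^j\frac{|\langle u|r_j\rangle|}{R_j}\le3\sqrt\delta\,\max_{j\le n}|\langle u|r_j\rangle|. \tag{5.3}$$

If $H_n$ were empty, some such $u$ would satisfy $A^*u=0$ and $\langle u|y^\delta\rangle=1$. Then $\langle u|r_j\rangle=1$ for all $j\le n$, and

$$1=\langle u|y^\delta-y\rangle\le3\sqrt\delta,$$

which is false. So the method does not end before the stopping rule applies.

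Now let $x_n$ be an iterate such that the rule did not apply at any earlier index, and put $\rho:=\|x^\dagger\|$. For $j<n$ we have $\|x_j\|\le\|x_n\|$ and

$$\langle w_n|r_j\rangle=\langle w_n|r_j-r_n\rangle=\langle J_p(x_n)|x_n-x_j\rangle .$$

So (5.3) gives $\delta\|w_n\|\le6\sqrt\delta\,\|x_n\|^p$. Consequently

$$\|x_n\|^p=\langle w_n|y^\delta\rangle\le\rho\|x_n\|^{p-1}+\tfrac12\|x_n\|^p,$$

that is, $\|x_n\|\le2\rho$. The residuals are therefore bounded, and $n_*$ is finite.

To estimate $G_n$ we use the recursion familiar from Chebyshev greedy algorithms, see TEMLYAKOV [13]. If $G_n>0$, then (5.2) gives $G_{j+1}\le G_j-\kappa\|w\|^{-p}G_j^p$ for $j<n$. By convexity of $t\mapsto t^{1-p}$,

$$G_{j+1}^{1-p}\ge G_j^{1-p}+(p-1)\kappa\|w\|^{-p}.$$

Thus $G_n\le C\|w\|^qn^{1-q}$ for $n\geq1$.

If $3^{n_*}\le\delta^{-1/4}$, then $G_{n_*}\le\|w\|\delta^{1/4}$ by (5.2). Otherwise $n_*>|\log\delta|/(4\log3)$. In both cases (5.1) yields

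$$\Delta_p(x_{n_*},x^\dagger)\le D(w)+C\|w\|^q|\log\delta|^{1-q}+2\|w\|\delta^{1/4}+6(2\rho)^p\sqrt\delta .$$

Since $J_p(x^\dagger)\in\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}$, we have $\inf_wD(w)=0$. Together with (2.2) this proves (a). For (b) take $w=w^\dagger$ and note that $D(w^\dagger)=0$ and $\rho\le1$. ∎

Propositions 4.4 and 5.1, together with (2.2), give the following two-sided bound.

**Corollary 5.2.** *Let $X$ be as in section 2 and infinite-dimensional, and let $Y$ have property (N). Then, for small $\delta$,*

$$c\,|\log\delta|^{-1/2}\le\mathcal E(\delta)\le C\,|\log\delta|^{-\frac1{p(p-1)}} .$$

*For $p=q=2$, which covers Hilbert spaces and $X=L_t$ with $1<t\le2$, we have $\mathcal E(\delta)\asymp|\log\delta|^{-1/2}$.*

To separate the roles of the two spaces, we extend the stopping rule of HANKE [6] to spaces $X$ satisfying

$$\langle J_p(x)-J_p(z)\,|\,x-z\rangle\le\Gamma\,\Delta_p(x,z)\qquad(x,z\in X) \tag{5.4}$$

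for some $\Gamma\ge1$. A condition of this kind was used for greedy algorithms by GANICHEV, KALTON [5]. It holds in Hilbert spaces with $p=\Gamma=2$. It also holds in $L_p$, by integration of the scalar inequality. Indeed, for scalars the quotient of the two expressions is homogeneous of degree zero, is continuous for $x\ne z$, and tends to $2$ at the points $x=z\ne0$.

**Proposition 5.3.** *Let $Y$ be a Hilbert space, and assume (1.1) and (5.4). Put $M_n:=(\sum_{j\le n}R_j^{-2})^{-1/2}$, with $M_n:=0$ if $R_n=0$. Then for $\delta>0$ method 1 reaches a first index $n_*$ with $M_{n_*}\le2\Gamma\delta$, and*

$$\Delta_p(x_{n_*},x^\dagger)\le(4\Gamma+2)\delta .$$

*Proof.* By (2.3) the $\varphi_j=r_j/R_j$ are orthonormal. If $H_n$ is empty, the functional $u$ from the previous proof has norm $1/M_n$, whence $M_n\le\delta$. So the method does not end before the rule applies.

Take $w=w^\dagger$, and let $n\geq1$ satisfy $M_{n-1}>2\Gamma\delta$. For $j\le n$, (2.3) gives

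$$\langle J_p(x_j)|x_n\rangle=\langle w_j|y^\delta\rangle=\|x_j\|^p.$$

Hence $h(w_j)=-\frac1p\|x_j\|^p$ and $\Delta_p(x_j,x_n)=G_j-G_n$. Moreover $-G_n\le\delta(\|w_n\|+1)$ by (5.1). Using (2.3), (5.4) and (5.2), we obtain for $j<n$

$$0\le\langle w_n|r_j\rangle=\langle J_p(x_n)-J_p(x_j)\,|\,x_n-x_j\rangle\le\Gamma|\langle w^\dagger|r_j\rangle|+\Gamma\delta(\|w_n\|+1).$$

Divide by $R_j$ and take the Euclidean norm over $j<n$. Bessel's inequality gives $\|w_n\|\le\Gamma+\frac12(\|w_n\|+1)$, so $\|w_n\|\le2\Gamma+1$. Thus the residuals are bounded and $n_*$ is finite.

Finally, $G_{n_*}\le G_j\le\langle w^\dagger|r_j\rangle$ for all $j\le n_*$. Bessel's inequality therefore gives $G_{n_*}\le M_{n_*}\le2\Gamma\delta$, and (5.1) completes the proof. ∎

**Remark 5.4.** Let $X=\ell_2$. The instability grows with the number of stored directions.

(a) Suppose that only the last $N\ge3$ gradients are kept, as in the experiments of [12], and that $Y$ has property (N). The run in proposition 4.3 with $n=N-1$ is unchanged. So in any worst-case bound $C_N\delta^\alpha$ with $\alpha>0$, valid for $0<\delta\le1$, we must have $C_N\ge\lambda^{\alpha(N-1)}/(25K\sqrt N)$.

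(b) With a single direction there is a Hölder rate for every $Y$, by the argument of DEVORE, TEMLYAKOV [3] for the pure greedy algorithm. Here $x_{n+1}=x_n+\tau_nA^*\varphi_n$ with $\tau_n=R_n/|A^*\varphi_n|^2\geq R_n$. Assume (1.1), and put $d_n:=|x_n-x^\dagger|^2$ and $V_n:=1+\sum_{k<n}\tau_k$. Then $d_n\le V_n(R_n+\delta)$. As long as $R_n>5\delta$, we have $A^*\varphi_n\neq0$ and

$$d_{n+1}\le d_n-\tau_n(R_n-2\delta)\le d_n\Big(1-\frac{\tau_n}{2V_n}\Big).$$

Hence $d_n^2V_n$ does not increase, and so it is at most $1$. After finitely many steps $R_n\le5\delta$, and at the first such index $|x_n-x^\dagger|\le(6\delta)^{1/6}$.

## 6. Conclusions

The subspace method of [12] with expanding search spaces, started at zero, is regularizing for every data space. For data in infinite-dimensional $L_s$-spaces with $s\ne2$, however, no stopping rule improves its worst-case rate beyond a logarithm. The exact order is $|\log\delta|^{-1/2}$ when $X$ is infinite-dimensional and smooth with 2-smooth dual. An arbitrarily small change of a Hilbert norm on the data space can already cause this loss.

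The operators in our examples are specially constructed. The logarithmic lower bound does not apply to the stripe method of [11] or to a fixed number of directions. We have not determined the exact exponent of the logarithm for $p>2$.
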